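\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[all]{xy}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Sys}{\mathcal{S}}
\newcommand{\AP}{\mathit{AP}}
\newcommand{\always}{\square}
\newcommand{\eventually}{\lozenge}
\newcommand{\nxt}{\mathord{\bigcirc}}
\newcommand{\until}{\mathbin{\mathcal{U}}}
\newcommand{\release}{\mathbin{\mathcal{R}}}
\newcommand{\source}{\mathrm{source}}
\newcommand{\target}{\mathrm{target}}
\newcommand{\pro}{\mathrm{prob}}
\newcommand{\lab}{\mathrm{label}}
\newcommand{\trace}{\mathrm{trace}}
\newcommand{\Exec}{\mathrm{Exec}}
\newcommand{\prog}{\mathrm{prog}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\why}[1]{\mbox{[{\small #1}]}}

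\title{A Short Proof of the Characterization of Progress\\
for Positive LTL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Zhang and Van Breugel defined a measure of the progress that a
probabilistic model checker has made after exploring finitely many
transitions of a system.  It is an infimum over all systems that agree
with the explored part.  Cormie-Bowins and Van Breugel eliminated the
infimum for each formula $\phi$ of linear temporal logic without
negation.  Provided that no violation of $\phi$ has been found, the
progress is the probability of $\phi$ in the finite system in which
everything unexplored is replaced by a sink.

In this paper, we give a short and self-contained proof of their
theorem.  Under the same proviso, we show that almost every execution
path of the finite system that satisfies $\phi$ has an explored prefix
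that guarantees $\phi$ in all systems at once.  The proof uses only
that $\phi$ is monotone, that is, preserved when more atomic
propositions are made true.
\end{abstract}

\section{Introduction}

The state space of a randomized program is often too large for a model
checker to explore in full.  One would then like to know what the
unfinished run has established.  The progress measure of Zhang and Van
Breugel \cite{ZB11} answers this question with a number between zero
and one.  This number bounds from below the probability that the program
satisfies the property being checked.

In their setting, the program is a probabilistic transition system
(PTS) $\Sys$, and the work done so far is a finite set $T$ of
transitions, called a search.  Any PTS that agrees with $\Sys$ on the
search and on the labelled initial state is called an extension.  In
each extension, one measures the execution paths for which an explored
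prefix already guarantees the property.  The progress is the infimum of
these measures.

Since there are infinitely many extensions, this definition does not
tell us how to compute the progress.  Cormie-Bowins and Van Breugel
\cite{CB12} considered LTL$_+$, the fragment of linear temporal logic
(LTL) without negation, and the finite extension $\Sys_T$ that sends
all unexplored probability to a sink.  Their main result
\cite[Corollary~41]{CB12} is the following.  If $T$ has not found a
violation of the LTL$_+$ formula $\phi$, then the progress equals the
probability that $\Sys_T$ satisfies $\phi$.

Their proof has two stages.  The first attaches two families of
prefixes to each extension and compares them across extensions, to show
that $\Sys_T$ attains the infimum.  The second shows that two sets of
execution paths of $\Sys_T$ differ by a null set.

We replace both stages with one argument about one family of prefixes.
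We call an explored prefix \emph{certain} if it guarantees $\phi$ in
every extension.  Certain prefixes count towards the progress by
definition, so we only have to find enough of them.  Almost every
execution path of $\Sys_T$ either enters the sink or enters a region
that has been explored completely.  If a path of the first kind
satisfies $\phi$, then its part before the sink is certain, since no
future is worse than the sink.  For a path of the second kind, all
extensions have the same future, so it is enough to guarantee $\phi$ in
just one of them.

The contributions of this paper are
\begin{enumerate}
\item
a short proof of the above result, for all monotone properties and
hence for all of LTL$_+$.  The same proof shows that $\Sys_T$ attains
the infimum for these properties, whether or not a violation has been
found \cite[Theorem~35]{CB12}.
\item
as a by-product, a description of the monotone properties for which the
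polynomial time lower bound of \cite[Section~6]{CB12} is exact on every
search that has not found a violation.
\end{enumerate}
We use no result of \cite{CB12} or \cite{ZB11}.  Apart from elementary
probability theory, we rely only on two standard algorithms, and these
are needed only for the running times.

\section{A Progress Measure}

We begin with the definitions that we need from \cite{CB12,ZB11}.
Throughout, we fix a set $\AP$ of atomic propositions.

\begin{definition}
A \emph{PTS} $\Sys$ has countably many states and transitions, and an
initial state $s_0$.  Each state $s$ has a label
$\lab(s) \subseteq \AP$.  Each transition $t$ leads from a state
$\source(t)$ to a state $\target(t)$ and has a probability
$\pro(t) \in (0,1]$.  The probabilities of the transitions leaving a
state add up to one.
\end{definition}

An \emph{execution path} is an infinite sequence of consecutive
transitions that starts in $s_0$.  These paths form the set
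$\Exec_{\Sys}$.  The \emph{trace} of an execution path, or of a finite
prefix of one, is the sequence of the labels of the states that it
visits.  Thus, a prefix with $n \geq 0$ transitions has a trace with
$n+1$ letters.  A \emph{linear-time property} $\phi$ is a subset of
$(2^{\AP})^{\omega}$.  We write $\sigma \models \phi$ for
$\sigma \in \phi$, and we say that an execution path satisfies $\phi$
if its trace does.

The \emph{cylinder} $B_{\Sys}^u$ of a prefix $u = t_1 \ldots t_n$
consists of the execution paths that start with $u$.  On the
$\sigma$-algebra generated by the cylinders we have the usual
probability measure $\mu_{\Sys}$, given by
$\mu_{\Sys}(B_{\Sys}^u) = \pro(t_1) \cdots \pro(t_n)$ (see, for
example, \cite[Section~10.1]{BK08}).

\begin{definition}
\label{def:extension}
A \emph{search} of $\Sys$ is a finite set $T$ of transitions of $\Sys$.
A state is \emph{known} if it is $s_0$ or the source or target of a
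transition in $T$.  An \emph{extension} of $T$ is a PTS with initial
state $s_0$ that contains the known states, with the same labels as in
$\Sys$, and the transitions of $T$, with the same sources, targets and
probabilities as in $\Sys$.
\end{definition}

If some transition of $T$ starts or ends in $s_0$, this is exactly
\cite[Definition~8]{CB12}.  In the remaining degenerate case, we have
made explicit that $s_0$ and its label are preserved.  This convention
is used in \cite[Example~18]{CB12}, and the result of \cite{CB12} needs
it: otherwise it would fail for $T = \emptyset$ and a formula
$a \in \lab(s_0)$.

We call a prefix or an execution path \emph{explored} if all its
transitions belong to $T$.  By Definition~\ref{def:extension}, all
extensions have the same explored prefixes and the same explored
execution paths, with the same traces.  For a set $W$ of explored
prefixes, we write $B_{\Sys'}^W = \bigcup_{u \in W} B_{\Sys'}^u$.  This
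union is countable and, hence, measurable.

\begin{proposition}
\label{prop:measure}
For each set $W$ of explored prefixes, $\mu_{\Sys'}(B_{\Sys'}^W)$ is
the same for all extensions $\Sys'$.
\end{proposition}
\begin{proof}
The set $B_{\Sys'}^W$ is the disjoint union of the cylinders of those
$u \in W$ that have no proper prefix in $W$.  The measure of each of
these cylinders is a product of probabilities of transitions in $T$.
\end{proof}

\begin{definition}
Let $T$ be a search of $\Sys$ and let $\phi$ be a linear-time property.
An explored prefix $u$ \emph{guarantees} $\phi$ in the extension
$\Sys'$ if all execution paths in $B_{\Sys'}^u$ satisfy $\phi$.  The
union of the cylinders of these prefixes is denoted by
$\mathcal{B}_{\Sys'}^{\phi}(T)$.  The \emph{progress} is
\[
\prog_{\Sys}(T,\phi) =
\inf \{\, \mu_{\Sys'}(\mathcal{B}_{\Sys'}^{\phi}(T))
\mid \Sys' \mbox{ is an extension of } T \,\}.
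\]
\end{definition}

\begin{definition}
The search $T$ \emph{has not found a violation} of $\phi$ if it has an
extension in which every execution path satisfies $\phi$.  We call such
an extension a \emph{witness}.
\end{definition}

\section{A Positive Fragment of LTL}

We now recall the logic of \cite{CB12} and isolate the only fact about
it that we use.

\begin{definition}
The formulae of LTL$_+$ are given by
\[
\phi ::= \mathrm{true} \mid \mathrm{false} \mid a
\mid \phi \wedge \phi \mid \phi \vee \phi \mid \nxt \phi
\mid \phi \until \phi \mid \phi \release \phi
\]
with $a \in \AP$.  They are interpreted at a position $i \geq 0$ of a
word $\sigma \in (2^{\AP})^{\omega}$.  The constants, $\wedge$ and
$\vee$ have their usual meaning, and
\[
\begin{array}{lcl}
\sigma, i \models a
& \mbox{iff} & a \in \sigma[i],\\
\sigma, i \models \nxt \phi
& \mbox{iff} & \sigma, i+1 \models \phi,\\
\sigma, i \models \phi_1 \until \phi_2
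& \mbox{iff} & \exists j \geq i : (\sigma, j \models \phi_2
\mbox{ and } \forall k \in [i,j) : \sigma, k \models \phi_1),\\
\sigma, i \models \phi_1 \release \phi_2
& \mbox{iff} & \forall j \geq i : (\sigma, j \models \phi_2
\mbox{ or } \exists k \in [i,j) : \sigma, k \models \phi_1).
\end{array}
\]
A formula $\phi$ is identified with the linear-time property
$\{\, \sigma \mid \sigma, 0 \models \phi \,\}$.
\end{definition}

As usual, $\eventually \phi$ stands for $\mathrm{true} \until \phi$ and
$\always \phi$ for $\mathrm{false} \release \phi$.

\begin{definition}
We write $\sigma \sqsubseteq \rho$ if $\sigma[i] \subseteq \rho[i]$ for
all $i \geq 0$.  A linear-time property $\phi$ is \emph{monotone} if
$\sigma \models \phi$ and $\sigma \sqsubseteq \rho$ imply
$\rho \models \phi$.
\end{definition}

The following is well known (see, for example, \cite{KM24} for finite
words).

\begin{proposition}
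\label{prop:monotone}
Every LTL$_+$ formula is monotone.
\end{proposition}
\begin{proof}
Let $\sigma \sqsubseteq \rho$.  We show by induction on $\phi$ that,
for all $i$, $\sigma, i \models \phi$ implies $\rho, i \models \phi$.
For an atomic proposition, this holds since
$\sigma[i] \subseteq \rho[i]$.  Every other clause of the semantics is
constant or combines statements about subformulae using only ``and'',
``or'' and quantifiers over positions.  Each of these preserves
implications.
\end{proof}

\section{A Characterization of Progress}

The characterization is stated in terms of the following PTS, which is
taken from \cite[Definition~27]{CB12} and goes back to \cite{ZB11}.

\begin{definition}
Let $T$ be a search of $\Sys$.  The PTS $\Sys_T$ has initial state
$s_0$ and consists of
\begin{itemize}
\item
the known states and the transitions of $T$, as in $\Sys$,
\item
a new state $s_{\perp}$, the \emph{sink}, with label $\emptyset$ and a
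self loop $t_{\perp}$ of probability one, and
\item
for each known state $s$ whose outgoing transitions in $T$ have total
probability $p < 1$, a new transition $t_s$ from $s$ to $s_{\perp}$ of
probability $1-p$.
\end{itemize}
The set of execution paths of $\Sys_T$ that satisfy $\phi$ is denoted
by $\Sat_T(\phi)$.
\end{definition}

By construction, $\Sys_T$ is a finite extension of $T$.  Each of its
execution paths is either explored or of the form
$u t_s t_{\perp}^{\omega}$ for an explored prefix $u$.  If $T$ has not
found a violation of $\phi$, then the explored paths satisfy $\phi$,
because they are also paths of a witness.  In that case, $\Sat_T(\phi)$
has a countable complement and is therefore measurable.

\begin{definition}
A state of $\Sys_T$ is \emph{finished} if the sink cannot be reached
from it.  An explored prefix is \emph{certain} (for $\phi$) if it
guarantees $\phi$ in every extension of $T$.
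\end{definition}

\begin{example}
\label{ex:running}
Let $\Sys$ have states $s_0, \ldots, s_3$, a transition $t_{0i}$ of
probability $\frac14$ from $s_0$ to each $s_i$, and a self loop
$t_{ii}$ of probability one at each $s_i$ with $i \geq 1$.  The state
$s_2$ has label $\{b\}$ and the other states have label $\{a\}$.  For
$T = \{t_{00}, t_{01}, t_{02}, t_{11}\}$, the PTS $\Sys_T$ is
\[
\xymatrix@R=3ex@C=9ex{
& s_1 \ar@(r,u)[]_{1}\\
s_0 \ar@(l,u)[]^{\frac14} \ar[ur]^{\frac14} \ar[rr]^(.7){\frac14}
\ar[dr]_{\frac14} && s_{\perp} \ar@(r,u)[]_{1}\\
& s_2 \ar[ur]_{1}
}
\]
Only $s_1$ is finished.  Let $\phi = (a \until b) \vee \always a$.  The
prefixes $t_{00}^n t_{02}$ are certain because of their traces.  The
prefixes $t_{00}^n t_{01}$ are certain because no extension can leave
$s_1$.  The only path in $\Sat_T(\phi)$ without a certain prefix is
$t_{00}^{\omega}$, which has measure zero.
\end{example}

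Exceptional paths of this kind are dealt with by the standard
absorption argument for finite Markov chains.

\begin{proposition}
\label{prop:absorption}
Almost every execution path of $\Sys_T$ visits the sink or a finished
state.
\end{proposition}
\begin{proof}
Let $F$ consist of the sink and the finished states.  Every state is
finished or can reach the sink, so we can fix for every state a
(possibly empty) path to $F$.  As there are finitely many states, there
are $N \geq 1$ and $\delta > 0$ such that all these paths have length
at most $N$ and probability at least $\delta$.  Hence, the probability
of avoiding $F$ during the first $kN$ transitions is at most
$(1-\delta)^k$, which tends to zero.
\end{proof}

We can now prove the characterization.

\begin{theorem}
\label{thm:main}
Let $T$ be a search of the PTS $\Sys$ and let $\phi$ be a monotone
linear-time property.
\begin{itemize}
\item[(a)]
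$\prog_{\Sys}(T,\phi) = \mu_{\Sys_T}(\mathcal{B}_{\Sys_T}^{\phi}(T))$.
\item[(b)]
If $T$ has not found a violation of $\phi$, then
$\prog_{\Sys}(T,\phi) = \mu_{\Sys_T}(\Sat_T(\phi))$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $A$ be $\mathcal{B}_{\Sys_T}^{\phi}(T)$ for (a) and $\Sat_T(\phi)$
for (b).  Either way,
$\mathcal{B}_{\Sys_T}^{\phi}(T) \subseteq A \subseteq \Sat_T(\phi)$.
Let $C$ be the set of certain prefixes.  With $\Sys'$ ranging over the
extensions of $T$,
\begin{align*}
\mu_{\Sys_T}(B_{\Sys_T}^C)
& = \inf\nolimits_{\Sys'} \mu_{\Sys'}(B_{\Sys'}^C)
&& \why{Proposition~\ref{prop:measure}}\\
& \leq \prog_{\Sys}(T,\phi)
&& \why{$B_{\Sys'}^C \subseteq \mathcal{B}_{\Sys'}^{\phi}(T)$}\\
& \leq \mu_{\Sys_T}(A)
&& \why{$\Sys_T$ is an extension and
$\mathcal{B}_{\Sys_T}^{\phi}(T) \subseteq A$}.
\end{align*}
So it suffices to show that almost every $e \in A$ has a certain
prefix.  By Proposition~\ref{prop:absorption}, there are two cases to
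consider.
\begin{itemize}
\item
Suppose that $e$ visits the sink.  Then
$e = u t_s t_{\perp}^{\omega}$ with $u$ explored, and its trace
$\trace(u) \emptyset^{\omega}$ satisfies $\phi$.  In any extension, a
path $e'$ that starts with $u$ has
$\trace(u) \emptyset^{\omega} \sqsubseteq \trace(e')$.  Since $\phi$ is
monotone, $u$ is certain.
\item
Suppose that $e$ avoids the sink, and hence is explored, and that it
visits a finished state.  The transitions of $T$ that leave a finished
state have total probability one and lead to finished states.  No
extension can therefore add a transition out of a finished state.
Hence, for every sufficiently long prefix $u$ of $e$, the cylinder of
$u$ consists of the same explored paths in all extensions.  Such a $u$
is certain as soon as it guarantees $\phi$ in \emph{one} extension.
For (a), it does so in $\Sys_T$ if it is long enough, since
$e \in \mathcal{B}_{\Sys_T}^{\phi}(T)$.  For (b), it does so in a
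witness.  \qedhere
\end{itemize}
\end{proof}

By Proposition~\ref{prop:monotone}, the theorem applies to every
LTL$_+$ formula.  For these formulae, part (a) is
\cite[Theorem~35]{CB12}, part (b) is \cite[Corollary~41]{CB12}, and the
two together give \cite[Theorem~40]{CB12}.  The algorithm of
\cite{CB12} now follows in the same way as in that paper.

\begin{corollary}
Let $\phi$ be an LTL$_+$ formula and let $T$ be a search with rational
probabilities that has not found a violation of $\phi$.  Then
$\prog_{\Sys}(T,\phi)$ can be computed in time polynomial in the size
of $T$ and exponential in the size of $\phi$.
\end{corollary}
\begin{proof}
Courcoubetis and Yannakakis \cite[Section~3.1]{CY95} compute the
probability that a finite Markov chain with rational probabilities
satisfies an LTL formula, in time polynomial in the size of the chain
and exponential in the size of the formula.  Apply their algorithm to
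$\Sys_T$, with parallel transitions merged, and use
Proposition~\ref{prop:monotone} and Theorem~\ref{thm:main}(b).
\end{proof}

The proof of Theorem~\ref{thm:main}(b) relies on the monotonicity of
$\phi$, the existence of a witness and the finiteness of $T$.  The next
example shows that none of the three can be dropped.

\begin{example}
In each of the following cases the progress is zero, whereas
$\Sat_T(\phi)$ has positive measure.
\begin{itemize}
\item
Let $\Sys$ have a single state, with label $\{a\}$ and a self loop.
Take $T = \emptyset$ and the formula $\nxt \neg a$, which is not
monotone.  The only path of $\Sys_T$ satisfies it, so $\Sys_T$ is a
witness.  The only path of the extension $\Sys$ does not.
\item
Let $s_0$ have label $\emptyset$, a self loop $t_{00}$ and a transition
to $s_1$, both of probability $\frac12$.  Let $s_1$ have label $\{a\}$
and return to $s_0$ with probability one.  Let $T$ contain all three
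transitions.  Almost every path satisfies $\always \eventually a$.  No
prefix guarantees it, since every prefix has a continuation that ends
in $t_{00}^{\omega}$.  Here there is no witness.
\item
For each $n \geq 0$, let $s_n$ have label $\{a\}$, a self loop of
probability $2^{-n-2}$ and a transition to $s_{n+1}$ with the remaining
probability.  Allow $T$ to be the infinite set of the latter
transitions.  Then $\Sys$ is a witness for $\always a$, and the only
explored execution path has measure at least
$1 - \sum_{n \geq 0} 2^{-n-2} = \frac12$.  No explored prefix
guarantees $\always a$ in $\Sys_T$, since each can be continued to the
sink.
\end{itemize}
\end{example}

\section{A Lower Bound of Progress}

Let $\ell_{\Sys}(T)$ be the measure of the set of explored execution
paths of $\Sys_T$.  It is one minus the probability of reaching the
sink.  For rational probabilities, it can therefore be computed in
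polynomial time by solving a system of linear equations
\cite[Section~10.1.1]{BK08}.  Theorem~\ref{thm:main} yields the lower
bound of \cite[Theorem~46]{CB12}, together with a sufficient condition
for equality.

\begin{corollary}
\label{cor:bound}
If the search $T$ of the PTS $\Sys$ has not found a violation of the
monotone property $\phi$, then
$\ell_{\Sys}(T) \leq \prog_{\Sys}(T,\phi)$.  Equality holds if, in
addition, no word that ends in $\emptyset^{\omega}$ satisfies $\phi$.
\end{corollary}
\begin{proof}
The explored execution paths belong to $\Sat_T(\phi)$, since they are
paths of a witness.  The traces of all other execution paths of
$\Sys_T$ end in $\emptyset^{\omega}$.  Now apply
Theorem~\ref{thm:main}(b).
\end{proof}

In particular, equality holds for an invariant $\always a$, as was
first shown in \cite{ZB11}.  In Example~\ref{ex:running}, where $\Sys$
is a witness, the bound is $\frac13$ and the progress is $\frac23$.
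The sufficient condition is also necessary if equality is to hold for
all searches that have not found a violation.

\begin{proposition}
\label{prop:tight}
If a word that ends in $\emptyset^{\omega}$ satisfies the monotone
property $\phi$, then there is a search $T$ of a PTS $\Sys$ that has
not found a violation of $\phi$ and for which $\ell_{\Sys}(T) = 0$ and
$\prog_{\Sys}(T,\phi) = 1$.
\end{proposition}
\begin{proof}
Let $X_0 \ldots X_n \emptyset^{\omega} \models \phi$.  Let $\Sys$ be
the chain $s_0 \to \cdots \to s_n \to s_{n+1}$ with a self loop at
$s_{n+1}$ and labels $X_0, \ldots, X_n, \emptyset$.  Let $T$ consist of
the first $n$ transitions.  Then $\Sys_T$ is a copy of $\Sys$.  Its
only execution path satisfies $\phi$ and is not explored.  Hence,
$\Sys_T$ is a witness, the bound is zero and, by
Theorem~\ref{thm:main}(b), the progress is one.
\end{proof}

\section{Conclusion}

The closest work is that of Cormie-Bowins and Van Breugel \cite{CB12},
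to whom the characterization for LTL$_+$ is due, and that of Zhang and
Van Breugel \cite{ZB11}, who treated invariants.  We know of no other
proof for LTL$_+$.  The three elementary facts that we use have
counterparts in \cite{CB12}.  Summing over minimal prefixes occurs in
their Propositions~32 and~33, the case of monotonicity that we need is
their Proposition~25, and transient states are used in their
Proposition~39.  Certain prefixes are a variant, relative to a search,
of the good prefixes of Kupferman and Vardi \cite{KV01}.  Asking for a
property to hold in all completions of a partial system is the idea
behind the generalized model checking of Bruns and Godefroid
\cite{BG00}.

The simplification comes from working with certain prefixes, and from
the observation that beyond a finished state one extension speaks for
all.  As a result, we never have to show that a prefix that guarantees
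$\phi$ in $\Sys_T$ does so in every extension.  That inclusion, which
is stated without proof in \cite[Proposition~30]{CB12}, is the basis of
the first stage of the original proof.  Here, the minimality of
$\Sys_T$ and the formula for the progress come out of the same two
cases, and neither is needed for the other.

The conclusion of \cite{CB12} asks for which LTL$_+$ formulae the lower
bound is tight.  If tight means exact on every search that has not
found a violation, then Corollary~\ref{cor:bound} and
Proposition~\ref{prop:tight} give a semantic answer: these are the
formulae that no word ending in $\emptyset^{\omega}$ satisfies.  We
have not addressed the other two questions raised there, namely whether
computing progress is PSPACE-hard and how to compute it for all of LTL.

\end{document}
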